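# Exact minimax rates for Darcy functionals on fixed Sobolev balls, at a single minimum and on large balls in the plane

Claude

*Autonomous unpublished manuscript*

## Abstract

A smooth, compactly supported linear functional of a conductivity is estimated from the Darcy potential, observed in white noise of level $N^{-1/2}$. Consider a small $H^s$ ball about a reference whose potential has a single critical point, a nondegenerate minimum, and at which the compatibility condition of Liu, Chang and Hu fails. Schubr found the polynomial exponent of the minimax risk on this ball for large $s$. We find the risk up to constant factors, for $s>d/2+1$. If $T$ is the least effective dimension on the ball and $T<4$, the rate is
$$N^{-(2s+T)/(4s+8)}(\log N)^{-(4-T)/(4s+8)},$$
so the earlier upper bound is not sharp. The rate is $\sqrt{\log N/N}$ for $T=4$ and $N^{-1/2}$ for $T>4$. The same rates hold at any radius that preserves positivity and the single nondegenerate critical point, provided compatibility fails at a conductivity attaining $T$. On such balls the exponent needs no compatibility hypothesis. In the plane we also allow arbitrary critical points. For $s>2$ and conductivities with a fixed positive lower bound, the risk on every ball is $O(N^{-(2s+1)/(4s+8)}\log N)$, and this is the exact order on all sufficiently large balls about the reference.

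**Keywords.** Darcy inverse problem, minimax rates, linear functionals, logarithmic factors, transport equation, saddle connection.

**MSC 2020.** Primary 62G05, 62G20. Secondary 62C20, 35R30.

## 1 Introduction

### 1.1 The question

What is the exact order of the best worst-case error for an average of a conductivity known to lie in a fixed Sobolev ball? Let $\Omega\subset\mathbb R^d$, $d\ge2$, be a bounded connected domain with smooth boundary, and let $g\in C^\infty(\overline\Omega)$ be positive on $\overline\Omega$. A positive conductivity $f$ determines a potential $u_f$ by
$$L_fu_f=g,\qquad L_f=\operatorname{div}(f\nabla),\qquad u_f|_{\partial\Omega}=0.$$
We observe $Y=u_f+N^{-1/2}\mathbb W$, where $\mathbb W$ is white noise on $L^2(\Omega)$. The target is $\Phi(f)=\int f\psi$ for a nonzero $\psi\in C_c^\infty(\Omega)$. For a class $\mathcal G$ put
$$\mathcal R_N(\mathcal G)=\inf_{\widehat\Phi}\sup_{f\in\mathcal G}\mathbb E_f|\widehat\Phi-\Phi(f)|,\qquad e(\mathcal G)=\liminf_{N\to\infty}\frac{\log(1/\mathcal R_N(\mathcal G))}{\log N}.$$

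Following Liu, Chang and Hu [5], abbreviated LCH, fix a positive $f_0\in C^\infty(\overline\Omega)$ whose potential has exactly one critical point, a nondegenerate minimum. Let
$$\mathcal F_\eta=\{f:\|f-f_0\|_{H^s(\Omega)}\le\eta,\ \inf f>0\},$$
where $H^s(\Omega)$ carries any of its usual Hilbert norms. We assume $s>d/2+1$ throughout.

Call the radius $\eta$ *unimodal* if every $f$ with $\|f-f_0\|_{H^s}\le\eta$ is positive on $\overline\Omega$ and $u_f$ has exactly one critical point $x_f$, with positive definite Hessian $H_f$. All small radii are unimodal [5, §2.1]. For a unimodal radius, the effective dimension and its least value are
$$T_f=\frac{\operatorname{tr}H_f}{\lambda_{\max}(H_f)}\in(1,d],\qquad T_-=T_-(\eta)=\inf_{f\in\mathcal F_\eta}T_f.$$
Condition (C) of LCH holds at $f$ if $\psi(x_f)=0$ and $\psi$ has the same time integral along every trajectory of $\dot x=\nabla u_f(x)$ from $x_f$ to $\partial\Omega$.

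Nickl and Paternain [8] showed that unequal trajectory integrals can make the efficient information vanish. LCH determined the rate in the experiment linearized at $f_0$. When (C) fails and $T_{f_0}<4$, it is $N^{-(2s+T_{f_0})/(4s+8)}$. Their Conjecture 6.1 asks whether the linearized exponent is the limit of $e(\mathcal F_\eta)$ as $\eta\downarrow0$.

Schubr [11, Theorem 1] proved the conjecture. For $s>2d+4$ and small $\eta$, that theorem bounds the risk by a constant times $N^{-(2s+T_-)/(4s+8)}$, $\sqrt{\log N/N}$ or $N^{-1/2}$, according as $T_-<4$, $T_-=4$ or $T_->4$. If (C) fails at $f_0$, it also gives
$$e(\mathcal F_\eta)=\min\Big\{\frac{2s+T_-}{4s+8},\frac12\Big\}.$$
For $T_-\le4$ the lower bound there matches only the power of $N$. The order of the risk is therefore left undetermined, and large balls are not covered.

### 1.2 Main results

*A single minimum (Part I).* For a unimodal radius define
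$$\mathfrak r_N=\begin{cases}N^{-(2s+T_-)/(4s+8)}(\log N)^{-(4-T_-)/(4s+8)},&T_-<4,\\ \sqrt{\log N/N},&T_-=4,\\ N^{-1/2},&T_->4.\end{cases}\tag{1}$$
Theorem 1 shows that $\mathcal R_N(\mathcal F_\eta)\asymp\mathfrak r_N$ when (C) fails at $f_0$ and $\eta$ is small. For $T_-<4$, which is always the case in dimensions two and three, the upper bound of [11] thus improves by a power of $\log N$, and the improved bound is attained.

The same conclusion holds at every unimodal radius if (C) fails at some minimizer of $T_f$. The exponent formula holds at every unimodal radius for every nonzero $\psi$. This includes references satisfying (C), for which LCH list the nonlinear upper bound as open [5, Table 1].

*Large balls in the plane (Part II).* Let $d=2$, and impose a fixed positive lower bound on the conductivities. Theorem 9 gives the upper bound
$$N^{-(2s+1)/(4s+8)}\log N$$
on every Sobolev ball, with no assumption on the number or type of critical points. It gives a matching lower bound on all sufficiently large balls about $f_0$, for every nonzero $\psi$. The saddle results of [11, Part IV] concern an exactly linear saddle and perturbations supported near it, with upper bounds in the linearized experiment. Here the experiment is nonlinear and there is no support constraint.

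We do not determine the logarithmic factor when $T_-\le4$ and (C) holds at every minimizer of $T_f$. We also leave open the exact order for planar balls of intermediate radius, and for radii that are not unimodal when $d\ge3$.

### 1.3 Mechanism and organization

Both theorems rest on the solution $w_p$ of $\nabla u_p\cdot\nabla w_p=\psi$. Its $H^2$ size up to frequency $R$, denoted $\mathsf E_p(R)$, controls the error of a one-step estimator with pilot $p$. That error is at most a constant times
$$\mathsf E_p(R)\big(N^{-1/2}+R^{-s-2}\|f-p\|_{H^s}\big).$$

| geometry | order of $\mathsf E_p(R)$ | source of the logarithm |
|---|---|---|
| single minimum, $T_p<4$, (C) fails | $R^{2-T_p/2}$ | $T_-$ is attained only on the boundary of the ball |
| worst case in the plane | $R^{3/2}\log R$ | a saddle connection delays trajectories on one side of a curve |

In the first row, a conductivity with $T_p=T_-+\delta$ has used almost all of its Sobolev budget. Only a norm of order $\sqrt\delta$ remains for perturbations that the data cannot detect. The bias therefore carries the factor $\sqrt\delta\,R^{-\delta/2}$, whose maximum has order $(\log R)^{-1/2}$.

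The one-step estimator, its bias identity, and alternatives built by inverting the transport operator are due to LCH. The perturbation along a top Hessian eigenvector comes from [11, Corollary 2]; Lemma 8 makes it uniform over the ball.

Sections 2 and 3 bound the risk in terms of $w_p$. Sections 4 and 5 prove Theorem 1. Part II (Sections 6–8) reuses Sections 2 and 3.

# Part I. A single minimum: the rate on a fixed ball

**Theorem 1.** *Let $d\ge2$ and $s>d/2+1$, and let $\eta$ be a unimodal radius.*

*(a) $\mathcal R_N(\mathcal F_\eta)\lesssim\mathfrak r_N$.*

*(b) $\mathcal R_N(\mathcal F_\eta)\asymp\mathfrak r_N$ in each of the following cases:*

- *$T_->4$;*
- *(C) fails at some $f\in\mathcal F_\eta$ with $T_f=T_-$;*
- *(C) fails at $f_0$ and $\eta$ is sufficiently small.*

*(c) For every nonzero $\psi\in C_c^\infty(\Omega)$, one has $e(\mathcal F_\eta)=\min\{(2s+T_-)/(4s+8),1/2\}$.*

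The constants may depend on the ball and the model, but not on $N$.

## 2 Transport estimates on admissible classes

Call a class $\mathcal G$ *admissible* if it is bounded in $H^s(\Omega)$ and its members have a common positive lower bound. Constants $c,C>0$ are uniform over the class under discussion. Fix $\sigma\in(d/2+1,s)$, $\gamma\in(0,1)$ and $q\in(d,\infty)$ with $H^\sigma\subset C^{1,\gamma}$ and $H^{s-2}\subset L^q$. Elliptic regularity gives, for $f,p\in\mathcal G$,
$$\|u_p\|_{H^{s+1}}\le C,\qquad\|L_p^{-1}\|_{L^2\to H^2}\le C,\qquad\|u_f-u_p\|_{C^{2,\gamma}}\le C\|f-p\|_{H^\sigma}.\tag{2}$$

By the Hopf lemma, $\partial_\nu u_p>0$ on $\partial\Omega$. The closure of $\mathcal G$ in $H^\sigma$ is compact, so the maximum principle gives a uniform $c_*>0$ with $u_p\le-2c_*$ on $\operatorname{supp}\psi$. The sets $K_p=\{u_p\le-c_*\}$ lie in one compact set $K\subset\Omega$. Fix nonnegative $\chi,\chi_1\in C_c^\infty(\Omega)$ with $\chi=1$ near $K$ and $\chi_1=1$ near $\operatorname{supp}\chi$.

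Write $b=\nabla u_p$, and let $\phi_t$ be the flow of $\chi_1b$ on $\mathbb R^d$. The set $K_p$ is backward invariant, and on it $\phi_t$ is the gradient flow. Since $\operatorname{div}b=g/p-b\cdot\nabla\log p$, Liouville's formula gives
$$\det D\phi_{-t}\le Ce^{-ct}\quad\text{on }K_p,\qquad t\ge0.\tag{3}$$
Hence $\Psi_t=\psi\circ\phi_t$ decays exponentially in $L^2$. Define the *transport potential*
$$w=w_p=-\int_0^\infty\Psi_t\,dt.$$
It is supported in $K_p$. The group law and the identity $\partial_t\Psi_t=b\cdot\nabla\Psi_t$ for $t\ge0$ give
$$w\circ\phi_t=w+\int_0^t\Psi_\tau\,d\tau,\qquad\langle w,\operatorname{div}(hb)\rangle=-\langle h,\psi\rangle\quad(h\in H^s(\Omega)).\tag{4}$$

Let $P_R$ be the Fourier projection on $\{|\xi|\le R\}$, and write $\langle\xi\rangle=(1+|\xi|^2)^{1/2}$. For $R\ge1$ put
$$\mathsf E_p(R)=\big\|\min\{\langle\xi\rangle,R\}^2\,\widehat w_p\big\|_2,\qquad\mathsf D_p(R)=\|P_R\Delta w_p\|_2.$$
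Then
$$\mathsf E_p(R)\asymp\inf_{w'\in H^2(\mathbb R^d)}\big(\|w'\|_{H^2}+R^2\|w_p-w'\|_2\big).\tag{5}$$
Taking $h=\psi$ in (4) shows $\mathsf E_p(R)\ge c$. Also $\mathsf D_p(1)>0$, because $\widehat w_p$ is analytic and nonzero.

With $\Lambda=\langle D\rangle$, we use the Kato–Ponce inequalities [4]
$$\|[\Lambda^s,F]G\|_2\le C\big(\|\nabla F\|_\infty\|G\|_{H^{s-1}}+\|F\|_{H^s}\|G\|_\infty\big),$$
$$\|FG\|_{H^s}\le C\big(\|F\|_\infty\|G\|_{H^s}+\|F\|_{H^s}\|G\|_\infty\big).$$

LCH invert the transport operator at a smooth reference with one minimum. The next lemma allows Sobolev coefficients and weak saddles. Its proof is a positivity argument of the kind used for radial estimates [3, Appendix E].

**Lemma 2.** *Let $u\in H^{s+1}(\Omega)$ have $\partial_\nu u>0$ on $\partial\Omega$, and let $b=\nabla u$ and $a\in H^s(\Omega)$. Suppose that at each critical point $a=\Delta u$ and*
$$\Delta u+2s\min\{0,\lambda_{\min}(D^2u)\}>0.\tag{6}$$
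*Then $b\cdot\nabla k+ak=F$ has a solution with $\|k\|_{H^s}\le C\|F\|_{H^s}$, which is positive on $\overline\Omega$ if $F$ is. The constant is uniform over any family of such pairs $(u,a)$ that is bounded in $H^{s+1}\times H^s$ and compact in $C^2\times C^0$.*

*Proof.* Writing $k=e^{Mu}\tilde k$ replaces $a$ by $a+M|b|^2$ and $F$ by $e^{-Mu}F$. Extend $u$, $a$ and the right side to compactly supported functions on $\mathbb R^d$ by a fixed extension operator. Let $\varrho$ be smooth, zero on $\overline\Omega$, positive elsewhere, and equal to one near infinity. Put $a_M=a+M(|b|^2+\varrho)$. The bracket vanishes only at the critical points in $\Omega$. For large $M$, (6) therefore gives
$$m(x,\xi):=a_M-\tfrac12\operatorname{div}b+s\,\frac{\xi\cdot Db\,\xi}{\langle\xi\rangle^2}\ge c\qquad\text{for all }x,\xi.$$

Let $\mathcal P=b\cdot\nabla+a_M$, and obtain $\mathcal P^\sharp$ by mollifying its coefficients at scale $\delta$. Modulo order $-1$, the symmetric part of $\Lambda^s\mathcal P^\sharp\Lambda^{-s}$ has the mollification of $m$ as its symbol. Gårding's inequality and the Kato–Ponce inequalities give, respectively,
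$$\langle\mathcal P^\sharp k,k\rangle_{H^s}\ge\tfrac34c\|k\|_{H^s}^2-C_\delta\|k\|_2^2,$$
$$|\langle(\mathcal P-\mathcal P^\sharp)k,k\rangle_{H^s}|\le C\big(\delta^\gamma\|k\|_{H^s}+\|k\|_{W^{1,\infty}}\big)\|k\|_{H^s}.$$
Fix $\delta$ small, and interpolate $\|k\|_{W^{1,\infty}}\le C\|k\|_{H^\sigma}$ between $L^2$ and $H^s$. This yields
$$\langle\mathcal Pk,k\rangle_{H^s}\ge\tfrac c2\|k\|_{H^s}^2-C\|k\|_2^2.$$
The bound on $m(x,0)$ gives $\langle\mathcal Pk,k\rangle\ge c\|k\|_2^2$.

Solutions of $\partial_tk+\mathcal Pk=0$ thus decay exponentially in $L^2$, and then in $H^s$. As usual, these computations are first made for mollified coefficients and data, which preserve the lower bound on $m$, and then pass to the limit along characteristics. The time integral of the solution with initial value $e^{-Mu}F$ is the required $\tilde k$. Backward characteristics from $\overline\Omega$ stay in $\overline\Omega$, which gives positivity. □

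Note that $\operatorname{div}(pkb)=p(b\cdot\nabla k+(g/p)k)$. If $u_p$ satisfies (6) at its critical points, the lemma with $a=g/p$ therefore provides, for each $F\in H^s$, a function $h$ with
$$\operatorname{div}(h\nabla u_p)=F,\qquad\|h\|_{H^s}\le C_p\|F\|_{H^s}.\tag{7}$$

We regularize $w_p$ by averaging a Fourier cutoff along the flow.

**Lemma 3.** *For $p\in\mathcal G$ and $R\ge1$ there is $W=W_{p,R}\in H^2$, supported in $\operatorname{supp}\chi$, with*
$$\|W\|_{H^2}\le C\mathsf E_p(R),\qquad|\langle h,\psi-b\cdot\nabla W\rangle|\le CR^{-s-2}\mathsf E_p(R)\|h\|_{H^s(\Omega)}.$$

*Proof.* Let $U_tF=F\circ\phi_t$ for $|t|\le1$. The Kato–Ponce energy estimate bounds $U_t$ on $H^s$. It is also bounded on $L^2$, hence on $H^2$. For $k$ supported in $\operatorname{supp}\chi_1$, the function $(U_t^*k)/p$ solves a transport equation with field $\chi_1b$ and zeroth-order coefficient $\chi_1g/p+b\cdot\nabla\chi_1$. Both lie in $H^s$, so $\|U_t^*k\|_{H^s}\le C\|k\|_{H^s}$.

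Put
$$W=\chi\int_0^1U_tP_RU_{-t}w\,dt,\qquad G_t=(I-P_R)U_{-t}w.$$
By (5), $\|W\|_{H^2}+R^2\|G_t\|_2\le C\mathsf E_p(R)$. By (4), $\partial_tG_t=-(I-P_R)U_{-t}\psi$, which has $L^2$ norm at most $CR^{-2}$.

Now $w-W=\chi\int_0^1U_tG_t\,dt$ and $\partial_tU_t^*(\chi h)=-U_t^*\operatorname{div}(\chi hb)$. The second identity in (4) therefore gives
$$\langle h,\psi-b\cdot\nabla W\rangle=\int_0^1\big\langle\partial_tU_t^*(\chi h)+U_t^*(h\,b\cdot\nabla\chi),\,G_t\big\rangle\,dt.$$
Integrate the first term by parts in $t$. Each resulting term pairs a function of $H^s$ norm at most $C\|h\|_{H^s}$ with $G_t$ or $\partial_tG_t$. These have spectrum in $\{|\xi|\ge R\}$ and $L^2$ norm at most $CR^{-2}\mathsf E_p(R)$, which proves the bound. □

## 3 Risk in terms of the transport potential

**Proposition 4.** *Let $\mathcal G$ be admissible. There are $c,C>0$ such that for all $N\ge2$ and $R\ge1$,*
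$$\mathcal R_N(\mathcal G)\le C\sup\ \mathsf E_p(R)\big(N^{-1/2}+R^{-s-2}\|f-p\|_{H^s}\big),\tag{8}$$
*where the supremum is over $f,p\in\mathcal G$ with $\|f-p\|_{H^\sigma}\le CN^{-c}$.*

*Proof.* Split $Y$ by Gaussian randomization into independent observations $Y_1,Y_2$ of noise level $\sqrt{2/N}$. Conditioning the final estimator on $Y$ removes the randomization without increasing the risk.

*The pilot.* We use a multiscale constraint in the manner of Nemirovski [7]. Let $\mathcal E$ be an extension operator, bounded on $L^2$ and $H^{s+1}$, whose values are supported in a fixed ball. Take a compactly supported orthonormal wavelet basis of regularity greater than $s+1$, and put $\epsilon=\sqrt{\log N/N}$. Let $p$ be the first member of a fixed dense sequence in $\mathcal G$ such that
$$|\langle Y_1-u_p,\mathcal E^*\varphi\rangle|\le C_0\epsilon$$
for each of the $O(N^d)$ basis functions $\varphi$ that meet the ball and have level $2^j\le N$. If there is no such member, take the first one in the sequence.

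For large $C_0$, a Gaussian union bound gives an event of probability at least $1-C/N$ on which the true $f$ satisfies these inequalities with $C_0/2$. We work on this event, where a suitable $p$ exists by density.

Put $h=f-p$, $v=u_f-u_p$ and $V=\mathcal Ev$. All wavelet coefficients of $V$ are $O(\epsilon)$; at levels $2^j>N$ this follows from (2). By the wavelet characterization of Besov norms, the Littlewood–Paley blocks $V_j$, $j\ge0$, satisfy $\|V_j\|_r\le C\epsilon2^{jd/2}$ for $2\le r\le\infty$. Also $\|V_j\|_2\le C2^{-j(s+1)}$. With $J=\epsilon^{-1/(s+1+d/2)}$ and $\nu=2^j/J$, interpolation gives
$$\|V_j\|_r\le CJ^{-s-1}\min\{\nu^{d/2},\ \nu^{d/2-(2s+2+d)/r}\}.$$
Take $r_0=4(d+2)/d$ and $r_2=4(d+2)/(d+4)$, so that $1/r_0+1/r_2=1/2$. Since $2s+2+d>2(d+2)$, summation gives
$$\sum_j\|V_j\|_{r_0}\le CJ^{-s-1},\qquad\|V\|_{W^{2,r_2}}\le CJ^{1-s}.$$

Following Richter [10], we read the equation as a transport equation for the conductivity. The function $k=h/p$ satisfies $pb\cdot\nabla k+gk=-L_fv$. Multiplying by $|k|^{r-2}k$ and integrating yields
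$$\frac1r\int_{\partial\Omega}p\,\partial_\nu u_p\,|k|^r+\Big(1-\frac1r\Big)\int_\Omega g|k|^r=-\int_\Omega|k|^{r-2}k\,L_fv.$$
The boundary term is nonnegative. Taking $r=r_2$, and then interpolating with the $H^s$ bound, we obtain
$$\|h\|_{r_2}\le CJ^{1-s},\qquad\|h\|_{H^\sigma}\le CN^{-c}.\tag{9}$$

*The correction.* With $W=W_{p,R}$ let
$$\widehat\Phi=\Phi(p)+\langle Y_2-u_p,L_pW\rangle.$$
This is measurable because $p$ takes countably many values. Its conditional standard deviation is at most $CN^{-1/2}\|W\|_{H^2}$. Since $L_pv=-\operatorname{div}(h\nabla u_f)$, its conditional bias is
$$-\langle h,\psi-b\cdot\nabla W\rangle+\int h\,\nabla v\cdot\nabla W.$$
Lemma 3 bounds the first term.

Write the second term as $\sum_j\int\chi_1h\,\nabla V_j\cdot\nabla W$. In the $j$th summand split $\chi_1h$ smoothly at frequency $2^{j-3}$, taking the low part to be zero when $j=0$. The high part contributes at most
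$$C2^{-j\sigma}\|h\|_{H^\sigma}\,2^j\|V_j\|_\infty\|\nabla W\|_2\le C\epsilon N^{-c}\,2^{j(d/2+1-\sigma)}\|W\|_{H^2}.$$
The product of the low part and $\nabla V_j$ has spectrum where $|\xi|\asymp2^j$. It therefore contributes at most $C\|h\|_{r_2}\|V_j\|_{r_0}\|W\|_{H^2}$. Summing over $j$ and using $J^{-2s}=\epsilon J^{-(s-1-d/2)}$ gives
$$\Big|\int h\,\nabla v\cdot\nabla W\Big|\le C(\epsilon N^{-c}+J^{-2s})\|W\|_{H^2}\le CN^{-1/2}\mathsf E_p(R).$$

Finally, clip $\widehat\Phi$ to a bounded interval containing $\Phi(\mathcal G)$. The exceptional event then costs $C/N$, which is absorbed because $\mathsf E_p(R)\ge c$. □

**Proposition 5.** *Let $\mathcal G$ be admissible, and let (7) hold at $p\in\mathcal G$. Let $\rho\ge N^{-1/2}$, and suppose that whenever $\|h\|_{H^s}\le\rho$, at least one of $p\pm h$ lies in $\mathcal G$. Then*
$$\mathcal R_N(\mathcal G)\ge cN^{-1/2}\mathsf D_p(R),\qquad R=(\rho\sqrt N)^{1/(s+2)},$$
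*where $c$ depends on $p$ only through $C_p$.*

*Proof.* Put $V=c_1N^{-1/2}\chi P_R\Delta w/\mathsf D_p(R)$, and solve $\operatorname{div}(hb)=\Delta V$ by (7). Then $\|h\|_{H^s}\le CC_pc_1N^{-1/2}R^{s+2}\le\rho$ for small $c_1$. Since $\chi=1$ near the support of $w$, (4) gives
$$|\langle h,\psi\rangle|=c_1N^{-1/2}\mathsf D_p(R).$$
Choose $f=p\pm h$ in $\mathcal G$. Then $L_f(u_f-u_p)=\mp\Delta V$, so duality and (2) give $\|u_f-u_p\|_2\le C\|V\|_2\le CN^{-1/2}$. The Kullback–Leibler divergence $\frac N2\|u_f-u_p\|_2^2$ is bounded. The two-point inequality [13, Chapter 2] then bounds the risk below by a constant times $|\Phi(f)-\Phi(p)|$. □

Finite differences give upper bounds for Fourier shells in [5, 11]. We use them for lower bounds. Write
$$\delta_z^3w(x)=w(x+3z)-3w(x+2z)+3w(x+z)-w(x).$$
For a unit vector $e$ and $M\ge1$,
$$\int_{M/R}^\infty\ell^{-5}\|\delta^3_{\ell e}w_p\|_2^2\,d\ell\le C\mathsf D_p(R)^2+CM^{-4}\mathsf E_p(R)^2.\tag{10}$$
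Indeed, by Plancherel the left side is at most
$$C\int|\widehat w(\xi)|^2\int_{M/R}^\infty\ell^{-5}\min\{1,\ell|\xi|\}^6\,d\ell\,d\xi,$$
and the inner integral is at most $C\min\{|\xi|,R/M\}^4$.

## 4 The transport potential at a nondegenerate minimum

In Sections 4 and 5 the radius is unimodal. Then $\mathcal F_\eta$ is compact in $H^\sigma$ and admissible. By (2), $x_p$ and $H_p$ are continuous in $p$, so $T_-$ is attained. Compactness also gives $|b(x)|\ge c|x-x_p|$ on $\Omega$, and $Db\ge cI$ on a ball of fixed radius about $x_p$. Backward trajectories enter this ball in bounded time. Hence
$$|\phi_{-t}y-x_p|\le Ce^{-ct}\qquad(y\in K_p,\ t\ge0).\tag{11}$$

Write $H=H_p$, $\lambda=\lambda_{\max}(H)$, $Q=\operatorname{tr}H$ and $E_t=\phi_{-t}K_p$. By (11) and Hölder continuity, $|Db-H|$ has uniformly bounded time integral along trajectories in $K_p$. For $x\in E_t$ this gives
$$\|D\phi_t(x)\|\le Ce^{\lambda t},\qquad\det D\phi_t(x)\asymp e^{Qt}.\tag{12}$$
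Put $I_T(R)=\int_1^R\nu^{3-T}\,d\nu$.

**Lemma 6.** *For $p\in\mathcal F_\eta$ and $R\ge2$, one has $\mathsf E_p(R)^2\le CI_{T_p}(R)$.*

*Proof.* The function $\Psi_t$ is supported in $E_t$, and $|E_t|\le Ce^{-Qt}$. The second variational equation, valid for $b\in W^{2,q}$ by approximation, gives
$$\|D^2\phi_t\|_{L^q(E_t)}\le C\int_0^te^{\lambda(t-\tau)}e^{2\lambda\tau}e^{-Q\tau/q}\|D^2b\|_q\,d\tau\le Ce^{(2\lambda-Q/q)t}.$$
Here we used (12) and $Q/q\le\lambda d/q<\lambda$. Let $q'<2$ be the conjugate exponent. The chain rule and Hölder's inequality on $E_t$ give
$$\|\Psi_t\|_{W^{2,r}}\le Ce^{(2\lambda-Q/r)t},\qquad r\in\{q,q'\}.$$

For $\tau\le\tau'$, use $q$ at time $\tau$ and $q'$ at time $\tau'$. Then
$$|\langle\Psi_\tau,\Psi_{\tau'}\rangle_{H^2}|\le Ce^{(2\lambda-Q/2)(\tau+\tau')}\,e^{-Q(1/2-1/q)(\tau'-\tau)}.$$
Choose $t$ with $e^{\lambda t}=R$. Schur's test yields
$$\Big\|\int_0^t\Psi_\tau\,d\tau\Big\|_{H^2}^2\le C\int_0^te^{(4\lambda-Q)\tau}\,d\tau\le CI_{T_p}(R).$$
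Moreover $R^4\|\int_t^\infty\Psi_\tau\,d\tau\|_2^2\le CR^{4-T_p}\le CI_{T_p}(R)$. Apply (5). □

The reverse inequality must be uniform near a conductivity that is only known to lie in $H^s$. We therefore prove it without a normal form.

**Lemma 7.** *Suppose (C) fails at $p_*\in\mathcal F_\eta$. There are $c,C>0$ such that*
$$\mathsf D_p(R)^2\ge cI_{T_p}(R)-C$$
*for all $R\ge2$ and all $p\in\mathcal F_\eta$ sufficiently close to $p_*$ in $H^\sigma$.*

*Proof.* Use coordinates centered at $x_p$, and let $e$ be a unit top eigenvector of $H$.

*Nearby trajectories.* Let $r$ be small, $|y|\le r$, $x=\phi_{-t}y$ and $|z|\le3re^{-\lambda t}$. We claim that
$$|\phi_\tau(x+z)-\phi_\tau x-e^{\tau H}z|\le Cr^\gamma e^{\lambda\tau}|z|,\qquad0\le\tau\le t.\tag{13}$$
Put $z(\tau)=\phi_\tau(x+z)-\phi_\tau x$. As long as $|z(\tau)|\le2e^{\lambda\tau}|z|$, both trajectories lie within $7re^{-c(t-\tau)}$ of zero. Thus
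$$|\dot z-Hz(\tau)|\le Cr^\gamma e^{-c\gamma(t-\tau)}|z(\tau)|.$$
Duhamel's formula gives (13) on this interval. For small $r$, (13) improves the assumed bound, so it holds up to time $t$.

*Regularity near the fast axis.* Fix a small $r_1$, and let $0<|z|\le r_1$ with $z\cdot e\ge|z|/2$. Apply (13) with $y=0$, $r=r_1$ and $e^{\lambda t}|z|=r_1$. It gives $|\phi_tz|\ge r_1/4$. By (11), the trajectory leaves $K_p$ before time $t+C$. Differentiating the integral defining $w$ and using (12), we get
$$|\nabla w(z)|\le C/|z|.$$

*Third differences.* Now let $r$ be much smaller than $r_1$, let $0<|y|\le r^{1+\gamma}$, and put $x=\phi_{-t}y$ and $\ell=re^{-\lambda t}$. By (13),
$$\phi_t(x+j\ell e)=jre+O(r^{1+\gamma}),\qquad j=1,2,3.$$
By the gradient bound, the value of $w$ at this point is $w(jre)+O(r^\gamma)$. By (13) again, the four integrals $\int_0^t\Psi_\tau(x+j\ell e)\,d\tau$, $0\le j\le3$, differ by $O(r)$. The first identity in (4) now gives
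$$\delta^3_{\ell e}w(\phi_{-t}y)=A_{p,r}-w(y)+O(r^\gamma),\tag{14}$$
where $A_{p,r}=w(3re)-3w(2re)+3w(re)$ does not depend on $y$ or $t$.

Since (C) fails at $p_*$, either $w_{p_*}$ is unbounded near the minimum, or it has different limits along two backward trajectories. Its oscillation on every punctured ball about $x_{p_*}$ therefore exceeds a fixed $4\omega>0$. Fix $r$ so that the error in (14) is at most $\omega$.

Away from the minimum, exit times are locally bounded, so $w_p(y)$ is jointly continuous in $(p,y)$. There are thus two fixed small balls with the following property for all $p$ near $p_*$. They lie in $B_{r^{1+\gamma}}(x_p)\setminus\{x_p\}$, and every value of $w_p$ on one differs from every value on the other by at least $4\omega$.

On one of the two balls, $|w_p-A_{p,r}|\ge2\omega$. On its image under $\phi_{-t}$, (14) gives $|\delta^3_{\ell e}w_p|\ge\omega$. This image has volume at least $ce^{-Qt}$ by (12). Hence
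$$\|\delta^3_{\ell e}w_p\|_2^2\ge c\,\ell^{T_p},\qquad0<\ell\le r.$$

Since $T_p\ge1$, the left side of (10) is at least $cM^{-3}I_{T_p}(R)-C_M$. By Lemma 6, the last term in (10) is at most $CM^{-4}I_{T_p}(R)$. A large fixed $M$ proves the lemma. □

## 5 The boundary of the ball and the exact rate

**Lemma 8.** *For $f,p\in\mathcal F_\eta$,*
$$|T_f-T_p|\le C\|f-p\|_{H^\sigma},\qquad T_p-T_-\ge c\big(\eta-\|p-f_0\|_{H^s}\big).$$

*Proof.* Although (2) only bounds $D^2u_p$ in a Hölder norm, we first show that
$$|D^2u_p(x)-H_p|\le C|x-x_p|.\tag{15}$$
This is an instance of the gain of regularity at critical points studied by Teixeira [12] and by Choi, Dong and Kim [2]. Put $x_p=0$ and write
$$\Delta u_p=\big(g/p-\nabla\log p(0)\cdot b\big)+G,\qquad G=\big(\nabla\log p(0)-\nabla\log p\big)\cdot b.$$
The first bracket is bounded in $C^{1,\gamma}$. Near zero, $u_p$ is therefore a uniformly $C^3$ function plus the Newtonian potential of $\chi G$.

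We have $|G(y)|\le C|y|^{1+\gamma}$, and the $C^\gamma$ seminorm of $G$ on $B_r$ is at most $Cr$. Split $\chi G$ smoothly between the radii $2|x|$ and $4|x|$. By the scaled Schauder estimate, the potential of the inner part has Hessian $O(|x|^{1+\gamma})$. For the outer part, the Hessians at $x$ and $0$ differ by at most
$$C|x|\int_\Omega|y|^{-d-1}|y|^{1+\gamma}\,dy\le C|x|.$$
This proves (15).

Since $|x_f-x_p|\le C|\nabla u_p(x_f)|\le C\|u_f-u_p\|_{C^1}$, the first inequality of the lemma follows from (2) and (15).

For the second, let $e$ be a unit top eigenvector of $H_p$, and put $V_0=\frac12\chi\,(e\cdot(x-x_p))^2$. Fix a small $\epsilon_0>0$. The function $L_pV_0$ is compactly supported and bounded in $C^\gamma$. Mollify it at a small fixed scale to obtain $F$. By the $C^{2,\gamma/2}$ Schauder estimate, $V=L_p^{-1}F$ satisfies $\|V-V_0\|_{C^2}\le\epsilon_0$.

The constant in (7) is uniform on $\mathcal F_\eta$. So there is $h$ with $\operatorname{div}(hb)=-F$ and $\|h\|_{H^s}\le C_1=C_1(\epsilon_0)$. Let $f=p+th$, where $0\le C_1t\le\eta-\|p-f_0\|_{H^s}$. Then $f\in\mathcal F_\eta$ and
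$$L_f(u_f-u_p-tV)=-t^2\operatorname{div}(h\nabla V).$$
For $t\le t_0(\epsilon_0)$ it follows that $\|u_f-u_p-tV_0\|_{C^2}\le2t\epsilon_0$.

Evaluating the gradient at $x_f$ gives $c|x_f-x_p|\le t|x_f-x_p|+2t\epsilon_0$, so $|x_f-x_p|\le Ct\epsilon_0$. By (15),
$$H_f=H_p+t\,ee^{\mathsf T}+O(t\epsilon_0),\qquad T_f=\frac{Q+t}{\lambda+t}+O(t\epsilon_0),$$
with implied constants independent of $\epsilon_0$. Since $d\ge2$, we have $Q-\lambda\ge c$. For small $\epsilon_0$ this gives $T_-\le T_f\le T_p-ct$. Take the largest permitted $t$. □

*Proof of Theorem 1(a).* If $T_-\ge4$, apply Proposition 4 and Lemma 6 with $R=N^{1/(2s+4)}$.

Let $T_-<4$, and let $f,p$ be a pair occurring in (8). Put $\delta=T_p-T_-$ and $m=(f+p)/2$. The parallelogram law gives
$$\|m-f_0\|_{H^s}^2\le\eta^2-\tfrac14\|f-p\|_{H^s}^2.$$
Both parts of Lemma 8 then yield
$$\|f-p\|_{H^s}^2\le8\eta\big(\eta-\|m-f_0\|_{H^s}\big)\le C(T_m-T_-)\le C(\delta+N^{-c}).\tag{16}$$

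Put $\theta=(4-T_-)/(2d)$. Then $\theta\le1$ and $\theta\delta\le(4-T_-)/2$, so Lemma 6 gives
$$\mathsf E_p(R)^2\le CI_{T_-+\theta\delta}(R)\le CR^{4-T_--\theta\delta}.$$
Choose $R=(N/\log N)^{1/(2s+4)}$. Since $\delta R^{-\theta\delta}\le C/\log R$ for all $\delta\ge0$, (8) and (16) give
$$\mathcal R_N(\mathcal F_\eta)\le CR^{2-T_-/2}\big(N^{-1/2}+R^{-s-2}(\log N)^{-1/2}\big)=2C\,\mathfrak r_N.\qquad\square$$

*Proof of Theorem 1(b).* Proposition 5 with $p=f_0$ and $\rho=\eta$ always gives $\mathcal R_N(\mathcal F_\eta)\gtrsim N^{-1/2}$. This settles the case $T_->4$.

Let $T_-\le4$, and let $f_*$ be a minimizer of $T_f$. In the second case of (b), choose $f_*$ so that (C) fails there, and use Lemma 7 with $p_*=f_*$. In the third case, use Lemma 7 with $p_*=f_0$ on some fixed unimodal ball, and take $\eta$ so small that $\mathcal F_\eta$ lies in the resulting neighborhood. In either case the lemma applies, for large $N$, to
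$$p=f_0+(1-\delta)(f_*-f_0),\qquad\delta=1/\log N.$$
By Lemma 8, $T_p\le T_-+C\delta$.

Let $\|h\|_{H^s}\le\rho:=\eta\sqrt\delta$. For one choice of sign, $\pm\langle p-f_0,h\rangle_{H^s}\le0$, and then
$$\|p\pm h-f_0\|_{H^s}^2\le(1-\delta)^2\eta^2+\delta\eta^2\le\eta^2.$$
Proposition 5 therefore applies with $R\asymp(N/\log N)^{1/(2s+4)}$. Moreover
$$I_{T_p}(R)\ge R^{-C\delta}I_{T_-}(R)\ge cI_{T_-}(R),$$
and the right side tends to infinity. Hence $\mathcal R_N(\mathcal F_\eta)\gtrsim N^{-1/2}I_{T_-}(R)^{1/2}\asymp\mathfrak r_N$. □

*Proof of Theorem 1(c).* By (a) and the parametric lower bound, we may assume $T_-<4$. Suppose $p$ lies in the open ball, $T_p<4$, and (C) fails at $p$. Proposition 5 with fixed $\rho$ and Lemma 7 give $e(\mathcal F_\eta)\le(2s+T_p)/(4s+8)$. By continuity of $T_p$, it remains to show that failure of (C) is dense in the open ball. LCH prove a version of this at the constant conductivity on the unit ball [5, Proposition 3.6].

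Let $p$ be a smooth point of the open ball at which (C) holds. For $V\in C_c^\infty(\Omega\setminus\{x_p\})$ and small $t$, put $u^t=u_p+tV$. Lemma 2 with $a=\Delta u^t$ gives $k_t$ with
$$\operatorname{div}(k_t\nabla u^t)=-tL_pV,\qquad\|k_t\|_{H^s}=O(|t|).$$
Then $u^t$ is the potential of $p_t=p+k_t$, which lies in the open ball for small $t$.

Away from $x_p$ we have $\nabla u^t\cdot\nabla w_p=\psi+t\nabla V\cdot\nabla w_p$. Integrate this along the perturbed trajectory that agrees near $x_p$ with an original trajectory $\Gamma$. The complete integral of $-\psi$ changes by
$$t\int_\Gamma\nabla V\cdot\nabla w_p\,d\tau+o(t).$$

Choose $\Gamma$ through a point where $\psi\ne0$. If $\nabla w_p$ has a nonzero normal component somewhere on $\Gamma$, take $V$ vanishing on $\Gamma$, with a normal derivative that makes the displayed integral nonzero. Otherwise the integral equals $\int_\Gamma\psi|b|^{-2}\,dV$. This is nonzero for some $V$, because $\psi|b|^{-2}$ is not constant on $\Gamma$.

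In both cases $V$ can be supported in so thin a tube that some other trajectory misses it. The integral along that trajectory is unchanged. Thus (C) fails at $p_t$ for all small $t\ne0$. □

By Lemma 8, $T_-(\eta)\to T_{f_0}$ as $\eta\downarrow0$. Part (c) therefore gives the limit in LCH Conjecture 6.1 without the hypothesis that (C) fails.

# Part II. Large balls in the plane

## 6 Setting and result

Let $d=2$ and $s>2$. A large Sobolev ball contains functions that vanish, so we fix $\kappa>0$ and put
$$\mathcal F_{\eta,\kappa}=\{f\in\mathcal F_\eta:f\ge\kappa\}.$$
Potentials in this class may have saddles and degenerate critical points.

**Theorem 9.** *Let $d=2$ and $s>2$, and let $\psi\in C_c^\infty(\Omega)$ be nonzero.*

*(a) On any smooth bounded connected planar domain, every admissible class satisfies*
$$\mathcal R_N(\mathcal G)\lesssim N^{-(2s+1)/(4s+8)}\log N.$$

*(b) Let $f_0$ be as in Section 1.1. For every $\kappa>0$ there is $\eta_0$ such that, for each fixed $\eta\ge\eta_0$,*
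$$\mathcal R_N(\mathcal F_{\eta,\kappa})\asymp N^{-(2s+1)/(4s+8)}\log N.$$

The upper bound controls the variation of travel times between trajectories. Bonicatto and Marconi [1] and Marconi [6] use comparisons of this kind to prove regularity of planar flows. Our estimate has to hold across the critical set, uniformly in the conductivity, and it uses the positivity of the source.

## 7 A variation bound for planar gradient flows

Let $p$ be a smooth member of an admissible class. All constants below depend only on the class. From $\operatorname{div}b=(g-\nabla p\cdot b)/p$ we get $c_0,c_1>0$ such that $\operatorname{div}b\ge2c_0$ wherever $|b|\le c_1$.

For a small uniform $r$, cover $K$ by finitely many discs $B_r(z)$ with $z\in K$ and $\chi_1=1$ on $B_{40r}(z)$. Call a disc *flowing* if $|b(z)|\ge c_1$. We may assume $|b|\ge c_1/2$ throughout such a disc.

For any other disc, let $\lambda\ge\lambda'$ be the eigenvalues of $H=Db(z)$, so that $\lambda\ge c_0$. Use coordinates centered at $z$ in which $H=\operatorname{diag}(\lambda,\lambda')$. Call the disc *expanding* if $\lambda'\ge\lambda/2$, and *dominated* otherwise. Cutting off the nonlinear part of $b$ gives a field $\widehat b$ on $\mathbb R^2$ with
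$$\widehat b=b\ \text{ on }B_{20r}(z),\qquad|D\widehat b-H|\le Cr^\gamma\le c_0/100.$$
Its flow $\widehat\phi_t$ has Jacobian at least $e^{c_0t}$.

Consider an equation $\dot v=A(t)v$ with $|A-H|\le c_0/100$.

- In an expanding disc, $\frac d{dt}|v|\ge c|v|$.
- In a dominated disc, the cone $\mathcal C=\{|v_2|\le|v_1|\}$ is forward invariant, and $\frac d{dt}|v_1|\ge c|v|$ inside it.

For the invariance, note that $\frac d{dt}(|v_1|-|v_2|)\ge(\lambda-\lambda'-c_0/25)|v_1|$ on the boundary of $\mathcal C$. These facts apply to tangent vectors, to velocities, and to differences of two trajectories.

**Lemma 10.** *Trajectories of $b$ in $K_p$ have uniformly bounded length.*

*Proof.* Call the increase of $u_p$ along an arc its *gain*. The gain equals $\int|b|^2\,dt$, and the total gain of a trajectory is bounded. This bounds the length inside each flowing disc.

Fix any other disc. An *excursion* starts in $\overline B_r(z)$ and ends on first reaching $\partial B_{20r}(z)$. Successive excursions cover the part of a finite trajectory segment that lies in the disc; the last may be incomplete.

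In an expanding disc, or while the velocity lies in $\mathcal C$, the speed after arc length $\ell$ is at least $c\ell$. Such an arc has bounded length, and its gain is at least $c\ell^2$. In a dominated disc, the part of an excursion before the velocity enters $\mathcal C$ is a 1-Lipschitz graph over the height $x_2$. So every excursion has bounded length, and an expanding disc has boundedly many excursions.

It remains to count the complete excursions in a dominated disc whose gain is below a small uniform $\epsilon_0$. In such an excursion the part with velocity in $\mathcal C$ has length at most $r$. The graph part therefore crosses the heights $2r,3r,4r$ in order, or their negatives. We show that at most one such excursion goes upward; the downward case is the same.

Suppose there are two, an earlier one $x$ and a later one $x'$. Parametrize each to have height $2r$ at time zero. Let $\tau_1$ be the first time either has height $3r$, and $\tau_2$ the first time either has height $4r$. By Cauchy–Schwarz,
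$$\tau_1\ge r^2/\epsilon_0,\qquad\tau_2-\tau_1\ge r^2/\epsilon_0.$$
The difference $x'-x$ starts in $\mathcal C$, so
$$|x'(\tau)-x(\tau)|\le Ce^{-c(\tau_2-\tau)},\qquad0\le\tau\le\tau_2.$$
For small $\epsilon_0$ this is at most $r/2$ at time $\tau_1$. So $x$ has risen by at least $r/2$ by that time, with gain at least $r^2/(4\tau_1)$. Since $x'$ comes later on the same trajectory,
$$\frac{r^2}{4\tau_1}\le u_p(x'(0))-u_p(x(0))\le Ce^{-c\tau_1}.$$
This is impossible for $\tau_1\ge r^2/\epsilon_0$ when $\epsilon_0$ is small. □

**Proposition 11.** *On every planar admissible class, $\mathsf E_p(R)\le CR^{3/2}\log R$ for $R\ge2$.*

*Proof.* By (2) and (3), $p\mapsto w_p$ is continuous from $H^s$ to $L^2$. After enlarging the class slightly, we may therefore assume that $p$ is smooth. Put $w^t=-\int_0^t\Psi_\tau\,d\tau$. The main step is
$$\|\nabla w^t\|_1\le Ct,\qquad t\ge1.\tag{17}$$

*A local bound.* Take $\theta_i\in C_c^\infty(B_r(z_i))$ with $\sum\theta_i=1$ near $K$. For a disc that is not flowing, we claim that
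$$\int_{B_{2r}(z_i)}|\nabla(\theta_i\circ\widehat\phi_\tau)|\le C\qquad(\tau\ge0).\tag{18}$$
In an expanding disc both singular values of $D\widehat\phi_\tau$ are at least one. Thus $\|D\widehat\phi_\tau\|\le\det D\widehat\phi_\tau$, and a change of variables proves (18).

In a dominated disc, let $X$ be the first coordinate of $\widehat\phi_\tau$. The images of $e_1\pm e_2$ under $D\widehat\phi_\tau$ lie in $\mathcal C$. Their first components are positive and sum to $2\partial_1X$. Hence $\|D\widehat\phi_\tau\|\le C\partial_1X$. The integrand in (18) is at most $C\mathbf 1_{\{|X|\le r\}}\partial_1X$, whose integral along each horizontal line is bounded.

*A field measuring elapsed time.* Let $t'=Mt$, with $M$ a large constant. Take $\zeta_i\in C_c^\infty(B_{2r}(z_i))$ equal to one on $B_r(z_i)$. Put $Z=\sum Z_i$, where $Z_i=\theta_ib/|b|^2$ for flowing discs, and otherwise
$$Z_i=-\zeta_i\nabla\int_0^{t'}\theta_i\circ\widehat\phi_\tau\,d\tau.$$
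Here $\widehat\phi$ is the flow attached to the $i$th disc. In the curl of this expression the derivative falls only on $\zeta_i$. So (18) gives
$$\|Z\|_1+\|\operatorname{curl}Z\|_1\le Ct.$$
For these discs $b\cdot Z_i=\theta_i-\zeta_i\,\theta_i\circ\widehat\phi_{t'}$. Thus $b\cdot Z=1$ near each point of $K$ outside the closed set
$$\mathcal N=\bigcup_i\big(\operatorname{supp}\zeta_i\cap\widehat\phi_{-t'}(\operatorname{supp}\theta_i)\big),$$
where the union is over the discs that are not flowing.

Let $\mathcal B$ be the set of $x\in K_p$ whose trajectory meets $\mathcal N\cap K_p$ during $[0,t]$. Round such a time down to a multiple of a small fixed step. At the rounded time the trajectory lies in one of the sets $K_p\cap\widehat\phi_{-t'}(B_{2r}(z_i))$, each of area at most $Ce^{-c_0t'}$. By (3), $|\mathcal B|\le Cte^{-c_0t'}$. Gronwall's inequality gives $|\nabla w^t|\le Ce^{Ct}$ everywhere. For large $M$, the set $\mathcal B$ therefore contributes $O(1)$ to (17).

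*The remaining trajectories.* Let $x\in K_p\setminus\mathcal B$. Write $x_\tau=\phi_\tau x$, $v_\tau=D\phi_\tau(x)v$ and $J_\tau=\det D\phi_\tau(x)$. While $x_\tau\in K_p$, any smooth field $\Theta$ satisfies
$$\frac d{d\tau}\big(\Theta(x_\tau)\cdot v_\tau\big)=\nabla(\Theta\cdot b)(x_\tau)\cdot v_\tau+\operatorname{curl}\Theta(x_\tau)\,J_\tau\det(b(x),v).\tag{19}$$
This follows by differentiation, using $b(x_\tau)=D\phi_\tau(x)b(x)$.

Take $\Theta=\psi Z$, which vanishes outside $K_p$. The first term on the right of (19) integrates over $[0,t]$ to $-\nabla w^t(x)\cdot v$. The endpoint term $\psi(x_t)Z(x_t)\cdot v_t$ vanishes unless the trajectory stays in $K_p$ up to time $t$. In that case we bound it by (19) with $\Theta=Z$, for which the first term on the right is zero. With $G=(|Z|+|\operatorname{curl}Z|)\mathbf 1_{K_p}$, we obtain
$$|\nabla w^t(x)|\le CG(x)+C|b(x)|\int_0^tG(x_\tau)J_\tau\,d\tau.$$
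After the substitution $y=x_\tau$, the integral of the last term over $x$ is at most
$$C\int G(y)\int_0^t|b(\phi_{-\tau}y)|\,d\tau\,dy.$$
The inner integral is the length of a trajectory in $K_p$. Lemma 10 and $\|G\|_1\le Ct$ prove (17).

*Frequency bounds.* Since also $\|w^t\|_\infty\le Ct$, (17) gives $\|w^t(\cdot+z)-w^t\|_2^2\le Ct^2|z|$. Averaging over $|z|\le1/\nu$ shows that
$$\int_{|\xi|\ge\nu}|\widehat{w^t}|^2\le Ct^2/\nu,\qquad\nu\ge1.$$
Dyadic summation and $\|w-w^t\|_2\le Ce^{-ct}$ give $\mathsf E_p(R)\le CtR^{3/2}+CR^2e^{-ct}$. Take $t$ to be a large multiple of $\log R$. □

Proposition 4 with $R=N^{1/(2s+4)}$ now proves Theorem 9(a).

## 8 A lower bound from a saddle connection

We construct one conductivity at which Proposition 11 is sharp. One unstable branch of a saddle will end at another critical point, and the other branch will leave the domain.

*A model potential.* Put $\mu=1/(4s+2)$. Choose smooth compactly supported functions of one variable as follows.

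- $\beta$ is even, supported in $(-1,1)$, equal to one near zero, and $t\beta'(t)\le0$.
- $\zeta\ge0$ is even. The function $t^2/2-\zeta(t)$ equals $-\mu t^2/2$ near zero and has exactly two other critical points, both minima.
- $\alpha$ is supported in $(1,\infty)$. The function $t+\alpha'(t)$ is positive for $t>0$, except for a zero at $t=2$.

For a large constant $M_0$ define
$$U(x)=\tfrac12|x|^2-\beta(x_1)\zeta(x_2)+\alpha(x_1)\beta(x_2/M_0).$$
This equals $|x|^2/2$ outside a compact set.

For $x_1\le1$, the derivative $\partial_1U$ has the sign of $x_1$. The critical points in this half-plane are two minima on the vertical axis and the origin, near which $\nabla U=(x_1,-\mu x_2)$. For $x_1>1$ and large $M_0$, the derivative $\partial_2U$ has the sign of $x_2$. The only critical point there is $(2,0)$, with Hessian $\operatorname{diag}(0,1)$.

All four critical points satisfy (6). The horizontal axis is invariant, and its segment from $(0,0)$ to $(2,0)$ is a trajectory.

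*Realization by a conductivity.* After a translation and a change of sign of $\psi$, assume $0\in\Omega$ and $\psi(0)>0$. By the disc theorem [9], an orientation-preserving germ of a diffeomorphism between two points of $\Omega$ extends to a diffeomorphism of $\Omega$ equal to the identity near the boundary. Apply this to a Morse chart of $u_{f_0}$, and compose $u_{f_0}$ with the resulting diffeomorphism. We obtain a smooth function $\tilde u$ that equals $u_{f_0}$ near $\partial\Omega$, has zero as its only critical point, and equals $\tilde u(0)+|x|^2/2$ on a disc $D$ centered at zero. Shrink $D$ so that $\psi\ge\psi(0)/2$ on it.

For a small fixed $\epsilon_1$, let $u=\tilde u(0)+\epsilon_1^2U(x/\epsilon_1)$ on $D$, and $u=\tilde u$ elsewhere. Lemma 2 with $a=\Delta u$ and $F=g$ gives $p\in H^s$, positive on $\overline\Omega$, with $\operatorname{div}(p\nabla u)=g$. Thus $u=u_p$, and (7) holds at $p$.

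*A one-sided logarithm.* On a small square $[-r,r]^2$ we have $b=(x_1,-\mu x_2)$. Follow the flow to the vertical sides of the square. Along the way $|\psi-\psi(0)|$ has bounded time integral. For $x_1x_2\ne0$, (4) therefore gives
$$w(x)=-\psi(0)\log\frac r{|x_1|}+w\big(r\operatorname{sign}x_1,\ x_2(|x_1|/r)^\mu\big)+O(1).\tag{20}$$

The trajectory of $(-r,0)$ follows the axis to $\partial D$, where $u$ exceeds all its critical values. It leaves $K_p$ in finite time, so $w$ is bounded near $(-r,0)$.

The trajectory of $(r,0)$ converges to $(2\epsilon_1,0)\in D$. By Gronwall's inequality, the trajectory of $(r,y)$ stays in $D$ for a time at least $c\log(1/|y|)-C$. Every trajectory spends bounded total time in $K_p\setminus D$, since $|b|$ is bounded below there. Hence
$$w(r,y)\le-c\log(1/|y|)+C.$$

Let $\ell$ be small, $-\frac{11}4\ell<x_1<-\frac94\ell$ and $0<|x_2|<r$. Of the four points in $\delta^3_{\ell e_1}w(x)$, only $x+3\ell e_1$ lies to the right of the vertical axis. All four are at distance comparable to $\ell$ from that axis, so the explicit logarithms in (20) cancel up to $O(1)$. Therefore
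$$\delta^3_{\ell e_1}w(x)\le-c\log(1/\ell)+C$$
on a set of area comparable to $\ell$. For small $\ell$ this gives
$$\|\delta^3_{\ell e_1}w\|_2^2\ge c\,\ell\log^2(1/\ell).$$

Insert this bound and Proposition 11 into (10). For fixed $M$ and large $R$, the left side is at least $cM^{-3}R^3\log^2R$, and the last term is at most $CM^{-4}R^3\log^2R$. A large fixed $M$ gives
$$\mathsf D_p(R)\ge cR^{3/2}\log R\qquad\text{for large }R.$$

*Proof of Theorem 9(b).* Choose a constant $A$ with $Ap\ge2\kappa$. The conductivity $Ap$ has potential $u/A$, which still satisfies (6), and transport potential $Aw_p$. For $\eta\ge\eta_0:=\|Ap-f_0\|_{H^s}+1$, the class $\mathcal F_{\eta,\kappa}$ contains an $H^s$ ball of fixed radius about $Ap$. Proposition 5 applies with $R\asymp N^{1/(2s+4)}$ and gives
$$\mathcal R_N(\mathcal F_{\eta,\kappa})\gtrsim N^{-1/2}R^{3/2}\log R\asymp N^{-(2s+1)/(4s+8)}\log N.$$
Part (a) gives the matching upper bound. □
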